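# Reaching the plantwide optimum with the Lyapunov envelope algorithm: How large the clusters must be in generic linear plants

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed optimization; Model predictive control; Lyapunov envelope; Structured systems; Localizability

## Abstract

The Lyapunov envelope algorithm for distributed model predictive control (MPC) replaces the interconnection constraints by $\ell_1$ and quadratic penalties, so that its iterations can be stopped early. We ask when they reach the centralized optimum if they are not stopped. We consider linear subsystems without feedthrough and smooth, strongly convex costs, with inequality constraints represented only by barriers. Under a fixed decomposition and a strictly exact penalty, iterations started from a consistent plan near the optimum never change the interconnecting signals. We therefore alternate among several groupings of the subsystems into clusters and determine how large the clusters must be. Suppose that each subsystem has at most $c$ states or at most $c$ outgoing signals, and that its own inputs reach all its states within $\rho$ steps. For generic model parameters, the optimum is reached in the limit, for every horizon and exact penalty, if every ball of radius $R_G(\rho c)$ lies in a cluster. Here $R_G$ is a flow invariant of the network graph $G$. Conversely, every graph carries a sparsity pattern with $\rho=1$ for which clusters of diameter below $R_G(c)$ generically fail under strictly exact penalties and long horizons. The invariant equals $c$ on long chains, is $\Theta(c\log c)$ on large grids, and is at most $1+c\ln n$ for $n$ subsystems. The proof also gives generic finite-time disturbance localization, with a radius independent of $n$ on graphs of subexponential growth.

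## 1. Introduction

Dividing a plant into manageable parts has been a central step of plantwide control since Morari et al. (1980). In distributed MPC, each part has its own optimizer, and iterations reconcile their plans (Scattolini, 2009; Christofides et al., 2013). The parts are usually chosen so that the couplings between them are weak (Daoutidis et al., 2018).

Tang and Daoutidis (2021) introduced an iteration designed to be interrupted. Disagreements about the interconnecting signals are penalized heavily enough that the penalized cost, called the *Lyapunov envelope*, bounds the cost of applying the planned inputs to the real plant. Block coordinate descent then decreases this bound using only local models and primal variables. They note that convergence to the optimum is not guaranteed, and coordinate descent is known to stall on nonsmooth terms that couple blocks (Tseng, 2001). This leaves a design question: *which decompositions allow the algorithm to reach the plantwide optimum?*

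Several lines of work bear on this question:

- Cooperative MPC converges to the optimum under uncoupled input constraints, but each agent predicts the plantwide effect of its inputs (Stewart et al., 2010). The overlapping Jacobi method of Doan et al. (2008) uses information from $N+1$ hops away, where $N$ is the horizon.
- Overlapping Schwarz methods use local subproblems, but exchange dual as well as primal boundary data (Shin et al., 2020).
- Feasible methods for resource allocation converge under the assumption that local feasible directions span all feasible directions (Wu et al., 2023).
- System level synthesis builds controllers from disturbance responses of finite extent and duration (Wang et al., 2018; Anderson et al., 2019). Their existence is usually assumed or checked numerically. Li and Amo Alonso (2023) and Conger et al. (2024) give rank tests, for a given model and horizon, under which locality loses no performance. Zhou and Matias (2026) obtain approximate localization with a radius that depends on the tolerance.
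- Structured systems theory expresses generic ranks, delays and disturbance decoupling through disjoint paths in a graph of variables (van der Woude, 1991; Commault et al., 1991; Murota, 2000). These criteria apply to a given pattern with given outputs to be protected.

In this paper we answer the question for generic linear plants whose subsystems are accessible from their own inputs, with smooth, strongly convex costs and no hard inequality constraints. We keep the envelope unchanged and let the algorithm alternate among partitions of the subsystems into clusters. A cluster can avoid the penalty on its boundary only by cancelling the effect of its moves before they leave it. We show that the obstruction to doing so is a certain flow in the network graph, which we call a *drain*.

The resulting cluster radius is known before any numerical model is given, and it does not depend on the horizon, the accuracy or the coupling strength. When local inputs act directly on all local states, the drain criterion for cancellation is necessary and sufficient over the class of patterns, and it determines the worst-case cluster diameter within a factor of two on every graph. To our knowledge, no such bounds were available for this algorithm or for exact localizability.

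Section 2 formulates the algorithm over clusters. Section 3 shows when it stalls and when it converges. Section 4 proves the drain criterion and the main theorem. Section 5 evaluates the bounds on standard networks, and Section 6 concludes.

*Notations.* Subscripts $i,j,o$ denote subsystems, $[t]$ denotes time, and the superscript $r$ counts iterations. The norm $\|\cdot\|$ is Euclidean, and $F'(\xi;\delta)$ is a one-sided directional derivative. Distances and diameters are measured in $G$, and $\mathbb B(o,R)$ is the set of vertices at distance at most $R$ from $o$. The *order* of a power series in $\tau$ is the lowest exponent that occurs in it.

## 2. Preliminaries and formulations

### 2.1. Plant and centralized MPC

The plant consists of $n\ge2$ subsystems, each with at least one state:

$$x_i[t+1]=A_ix_i[t]+B_iu_i[t]+E_iw_i[t],\qquad v_i[t]=C_ix_i[t].\tag{1}$$

They are joined by scalar *links*. A link $e$ pairs one output component $v_e$ of a subsystem, its *tail*, with one input component $w_e$ of another, its *head*. Each component of $v$ and $w$ belongs to exactly one link, so the interconnection reads $w=v$. The *network graph* $G$ is a connected undirected graph on the subsystems such that every link joins adjacent vertices.

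Fix a horizon $N$ and an initial state. A *plan* $\xi=(\xi_1,\dots,\xi_n)$ lists $x_i[t]$ for $0\le t\le N$ and $u_i[t],w_i[t],v_i[t]$ for $0\le t<N$, subject to (1). Its *violation* is $D\xi=w-v$, and it is *consistent* if $D\xi=0$.

A *variation* is a difference of two plans. We write $\mathbb V$ for the space of variations, $\mathbb V_S$ for those that vanish outside a set $S$ of subsystems, and

$$\mathbb K=\mathbb V\cap\ker D,\qquad \mathbb K_S=\mathbb V_S\cap\ker D .$$

Forward simulation shows that the inputs and the violation can be chosen freely and determine the plan. A variation in $\mathbb K_S$ vanishes on every link with exactly one end in $S$.

**Assumption 1.** The cost is $\phi(\xi)=\sum_i\phi_i(x_i,u_i)$. Each $\phi_i$ takes values in $\mathbb R\cup\{\infty\}$, is lower semicontinuous and strongly convex, and is differentiable on its domain, which is open. Some consistent plan has finite cost.

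Positive definite quadratic costs qualify, with or without logarithmic barriers. The *centralized optimum* $\xi^*$ is the consistent plan of least cost. Since $D$ is onto, there is a unique multiplier $\lambda^*$ with

$$\langle\nabla\phi(\xi^*),\delta\rangle=-\langle\lambda^*,D\delta\rangle\qquad\text{for all }\delta\in\mathbb V.\tag{2}$$

### 2.2. The Lyapunov envelope

Let $\varpi(\cdot)=p_1\|\cdot\|_1+p_2\|\cdot\|^2$, where $p_1\ge0$ and $p_2>0$. In its $\ell_1$ form, the envelope of Tang and Daoutidis (2021, Eq. (49) and Remark 1) is

$$\phi(\xi)+\varpi(w-s)+\varpi(v-s),\tag{3}$$

where $s$ holds the coordinator's value of each link signal. The best $s$ is $(w+v)/2$, and substituting it gives

$$F(\xi)=\phi(\xi)+\psi(D\xi),\qquad \psi(d)=p_1\|d\|_1+\tfrac{p_2}{2}\|d\|^2 .$$

Since $v=Cx$ and $w=v+D\xi$, the function $F$ is strongly convex on plans. Its modulus $\mu>0$ can be chosen to depend only on $p_2$, $\max_i\|C_i\|$ and the smallest modulus of the $\phi_i$. We denote its minimizer by $\xi^F$.

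By (2), $F'(\xi^*;\delta)=p_1\|D\delta\|_1-\langle\lambda^*,D\delta\rangle$. Hence $\xi^F=\xi^*$ if and only if $p_1\ge\|\lambda^*\|_\infty$. We then call the penalty *exact*, and *strictly exact* if the inequality is strict.

The purpose of the envelope forces exactness. If, near $\xi^*$, $F(\xi)$ bounds the cost of the consistent plan with the same inputs as $\xi$, then $\xi^*$ minimizes $F$.

### 2.3. Iterations over clusters

A *decomposition* $\mathcal P$ is a partition of the subsystems into *clusters*. A link is *cut* if its ends lie in different clusters. A *schedule* is a list of decompositions $\mathcal P_1,\dots,\mathcal P_L$.

> **Algorithm 1.** Start from a plan $\xi^0$ of finite cost. For $r=0,1,\dots$:
>
> 1. Select a decomposition from the schedule, in cyclic order or independently and uniformly at random.
> 2. Set $s_e=(w_e^r+v_e^r)/2$ on each cut link.
> 3. Minimize (3) over the plan and the remaining $s_e$, and call the resulting plan $\xi^{r+1}$.

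Step 3 separates over the clusters. With one decomposition into singletons, this is the original algorithm.

Writing $d=D\xi$, one iteration maps $\xi$ to the unique minimizer $\operatorname{step}_{\mathcal P}(\xi)$ of

$$F_{\mathcal P}(\xi+\delta\mid\xi)=\phi(\xi+\delta)+\sum_{e\text{ uncut}}\psi(d_e+\delta w_e-\delta v_e)+\frac12\sum_{e\text{ cut}}\big[\psi(d_e+2\delta w_e)+\psi(d_e-2\delta v_e)\big].$$

As a function of the new plan, $F_{\mathcal P}(\cdot\mid\xi)$ depends on $\xi$ only through the values $s_e$ on the cut links.

**Lemma 1** (Properties of one iteration)**.** *Under Assumption 1, let $\xi$ have finite cost and let $\xi^+=\operatorname{step}_{\mathcal P}(\xi)$. Then:*

1. *$F(\xi^+)\le F_{\mathcal P}(\xi^+\mid\xi)\le F(\xi)$, and $F(\xi^+)=F(\xi)$ only if $\xi^+=\xi$.*
2. *$\xi^+=\xi$ if and only if $F'(\xi;\delta)\ge0$ for all $S\in\mathcal P$ and $\delta\in\mathbb V_S$.*
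3. *The map $\operatorname{step}_{\mathcal P}$ is continuous on each sublevel set of $F$.*

**Proof.** Convexity of $\psi$ gives $F_{\mathcal P}(\cdot\mid\xi)\ge F$, with equality at $\xi$. Uniqueness of the minimizer then gives the first statement.

The function $F_{\mathcal P}(\cdot\mid\xi)$ is a sum of convex functions of single clusters. If $\delta\in\mathbb V_S$, then on each cut link at least one of $\delta w_e,\delta v_e$ is zero. Thus $F_{\mathcal P}(\cdot\mid\xi)$ and $F$ have the same derivative at $\xi$ along $\delta$, which gives the second statement.

Finally, a sublevel set of $F$ is compact, invariant and contained in the domain of $\phi$. If $\xi^k\to\xi$ in this set, every limit point of $\operatorname{step}_{\mathcal P}(\xi^k)$ minimizes $F_{\mathcal P}(\cdot\mid\xi)$ by continuity, and so equals $\xi^+$. □

## 3. Stalling and convergence

### 3.1. Stalling under an exact penalty

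Near the optimum, a strictly exact penalty acts as a hard constraint on each cluster.

**Theorem 1** (Confinement of the iterates)**.** *Suppose that Assumption 1 holds and $p_1>\|\lambda^*\|_\infty$. There is $\varepsilon>0$ such that, from any consistent $\xi^0$ with $\phi(\xi^0)\le\phi(\xi^*)+\varepsilon$, all iterates lie in*

$$\xi^0+\sum_S\mathbb K_S,$$

*where $S$ ranges over the clusters of the schedule. If $\sum_S\mathbb K_S\ne\mathbb K$, the iterates stay a positive distance from $\xi^*$ for almost every such $\xi^0$.*

**Proof.** By finite dimensionality, there is $\gamma$ with $\operatorname{dist}(\delta,\mathbb K_S)\le\gamma\|D\delta\|_1$ for all $S$ and all $\delta\in\mathbb V_S$. Choose $\varepsilon$ so that every consistent plan $\xi$ of cost at most $\phi(\xi^*)+\varepsilon$ satisfies

$$\gamma\|\nabla\phi(\xi)-\nabla\phi(\xi^*)\|+\|\lambda^*\|_\infty\le p_1.\tag{4}$$

Let $\xi$ be such a plan, and let $\xi'$ minimize $\phi$ over $\xi+\sum_{S\in\mathcal P}\mathbb K_S$. Then $\xi'$ is also such a plan. For $S\in\mathcal P$, both $\nabla\phi(\xi')$ and $\nabla\phi(\xi^*)$ are orthogonal to $\mathbb K_S$. Hence (2) and (4) give, for all $\delta\in\mathbb V_S$,

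$$F'(\xi';\delta)=\langle\nabla\phi(\xi')-\nabla\phi(\xi^*),\delta\rangle-\langle\lambda^*,D\delta\rangle+p_1\|D\delta\|_1\ge0.$$

By Lemma 1, $\xi'$ is fixed by $\operatorname{step}_{\mathcal P}$. Since $\xi$ and $\xi'$ agree on the cut links, $\operatorname{step}_{\mathcal P}(\xi)=\operatorname{step}_{\mathcal P}(\xi')=\xi'$. Induction proves the first assertion. The second follows because a proper subspace of $\mathbb K$ has measure zero. □

With a single decomposition, the signals on the cut links therefore never change. The algorithm stalls as soon as some input affects a cut link within the horizon.

For positive definite quadratic forms as costs, the left side of (4) is $O(\phi(\xi)^{1/2})$, uniformly in the initial state. For any fixed $p_1>0$ and $N$, the original algorithm thus stops adjusting the interconnections once its consistent warm start has sufficiently small cost.

### 3.2. Convergence under absorption

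The condition $\sum_S\mathbb K_S=\mathbb K$ is the spanning condition used by Wu et al. (2023). We use a stronger property that does not involve the horizon and also handles inconsistent iterates. It is the finite-duration localizability of system level synthesis, without communication delay constraints.

**Definition 1** (Absorption)**.** A set $S$ *absorbs* a subsystem $o\in S$ if, from every initial state supported on $o$, the interconnected plant has a trajectory that vanishes after finitely many steps and in which $x_j,u_j,w_j,v_j$ are identically zero for all $j\notin S$.

Absorption provides two kinds of variation. Apply a unit pulse at time $t$ to a scalar input $a$ of $o$, continue from time $t+1$ with an absorbing trajectory, and truncate at the horizon. This gives $h_{a,t}\in\mathbb K_S$. Applying the pulse instead to $w_e$, for a link $e$ with head $o$, gives

$$g_{e,t}\in\mathbb V_S,\qquad Dg_{e,t}=\mathbf 1_{e,t},$$

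where $\mathbf 1_{e,t}$ is a coordinate vector. We use time shifts of the same trajectory for all $t$.

**Theorem 2** (Convergence)**.** *Suppose that Assumption 1 holds and every subsystem is absorbed by some cluster of the schedule. Then Algorithm 1 in cyclic order converges to $\xi^F$ from every plan of finite cost, for all $N$, $p_1\ge0$ and $p_2>0$. For an exact penalty, the limit is $\xi^*$.*

**Proof.** The input sequences of the $h_{a,t}$ form a triangular matrix with unit diagonal, so the $h_{a,t}$ are a basis of $\mathbb K$.

Let $\xi$ be fixed by every decomposition. By Lemma 1, $\nabla\phi(\xi)$ is orthogonal to each $h_{a,t}$, and $F'(\xi;\alpha g_{e,t})\ge0$ for every real $\alpha$. Any variation can be written as $\delta=h+\sum\alpha_{e,t}g_{e,t}$ with $h\in\mathbb K$. Since $\psi$ separates over coordinates,

$$F'(\xi;\delta)=\langle\nabla\phi(\xi),h\rangle+\sum_{e,t}F'(\xi;\alpha_{e,t}g_{e,t})\ge0.$$

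Thus $\xi=\xi^F$.

Now take a limit point of the iterates at the ends of cycles. By continuity and monotonicity, a further cycle from this point does not decrease $F$. By Lemma 1 it is fixed by every decomposition, so it equals $\xi^F$. Hence $F(\xi^r)\to F(\xi^F)$, and strong convexity gives $\xi^r\to\xi^F$. □

One more layer of overlap gives a rate. Choose a set $S_j$ absorbing each subsystem $j$, and use it to define $g_{e,t}$ for the links with head $j$. Let $K$ bound the $\ell_1$ norms of the untruncated responses $g_{e,0}$. Let $\omega$ be the largest number of links $e$ whose sets $S_{\operatorname{head}(e)}$ share a subsystem.

**Theorem 3** (Linear rate)**.** *Suppose that Assumption 1 holds and $\phi$ is finite with a $\beta$-Lipschitz gradient. Suppose that, for each $i$, some cluster contains $S_i$ and the sets $S_j$ of all neighbors $j$ of $i$. Then Algorithm 1 in random order satisfies*

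$$\mathbf E\big[F(\xi^r)-F(\xi^F)\big]\le\Big(1-\frac1{4L\kappa}\Big)^r\big[F(\xi^0)-F(\xi^F)\big],$$

*where $\kappa=\max\{1,\ \beta(1+3K\sqrt\omega)^2/\mu\}$.*

The factor does not depend on $p_1$. For fixed stage and terminal costs, it does not depend on $N$ either.

**Proof.** We use the stable decomposition argument of subspace correction methods (Tai and Xu, 2002). Define $\Phi\mathbf 1_{e,t}=g_{e,t}$, so that $D\Phi=I$. The absolute column sums of $\Phi$ are at most $K$ and its absolute row sums are at most $\omega K$. Hence $\|\Phi\|\le K\sqrt\omega$.

Given $\xi$, let $\delta=\xi^F-\xi$ and $\Delta=F(\xi)-F(\xi^F)$. Let $\delta_i$ be the part of $\delta$ in subsystem $i$, and let $d_i$ be the part of $D\delta$ on the links with head $i$. Put

$$\eta_i=(I-\Phi D)\delta_i+\Phi d_i .$$

Then $\sum_i\eta_i=\delta$ and $D\eta_i=d_i$.

The violation $D\delta_i$ is supported on links whose head is $i$ or a neighbor of $i$. Thus $\eta_i$ is supported on the cluster that the hypothesis assigns to $i$. Its violation $d_i$ lies on links internal to that cluster, so $\eta_i$ vanishes on the cluster's boundary links.

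Assign each $i$ to one decomposition containing its cluster, and let $\eta^l$ be the sum of the $\eta_i$ assigned to $\mathcal P_l$. Since $\eta^l$ vanishes on the links cut by $\mathcal P_l$,

$$F(\operatorname{step}_{\mathcal P_l}(\xi))\le F_{\mathcal P_l}(\xi+\alpha\eta^l\mid\xi)=F(\xi+\alpha\eta^l)\qquad(0\le\alpha\le1).$$

The $\delta_i$ have disjoint supports, as do the $d_i$. With $\|D\|\le\sqrt2$ and $\|\delta\|^2\le2\Delta/\mu$, this gives

$$\sum_l\|\eta^l\|^2\le(1+2\sqrt2\,\|\Phi\|)^2\|\delta\|^2\le\frac{2\kappa\Delta}{\beta}.$$

Using separability of $\psi$, and then convexity,

$$\begin{aligned}\sum_l\big[F(\xi+\alpha\eta^l)-F(\xi)\big]&\le\alpha\langle\nabla\phi(\xi),\delta\rangle+\psi(D\xi+\alpha D\delta)-\psi(D\xi)+\alpha^2\kappa\Delta\\&\le-(\alpha-\alpha^2\kappa)\Delta.\end{aligned}$$

Take $\alpha=1/(2\kappa)$, divide by $L$ and iterate. □

## 4. The drainage radius

### 4.1. Structured plants and drains

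It remains to find which sets absorb a subsystem. A *pattern* specifies the dimensions, the links, and which entries of $A_i,B_i,E_i,C_i$ are free; the other entries are zero. Let $\theta$ collect the free entries. A property holds *generically* if it holds outside the zero set of a nonzero polynomial in $\theta$.

The *variable graph* has a vertex for each scalar input, state and link. Each free entry gives an arc from the variable it multiplies to the variable it affects.

**Assumption 2.** For some positive integers $c$ and $\rho$, every subsystem $i$ satisfies the following.

1. $\min(\dim x_i,\dim v_i)\le c$.
2. Every state of $i$ is reached from an input of $i$ by a path whose other vertices are states of $i$, at most $\rho$ in number.

A single input per subsystem is allowed, so a subsystem may have far fewer inputs than outgoing signals. No stability or dissipativity is assumed.

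**Definition 2** (Drain and drainage radius)**.** A *$c$-drain* of a vertex set $S$ of $G$ is a subset $T\subseteq S$ that admits a nonnegative integer flow on the edges of $G$ with these properties:

1. Only vertices of $T$ send flow, and they send it only to $T$ or to vertices outside $S$.
2. Every $i\in T$ satisfies $\operatorname{in}(i)+1\le\operatorname{out}(i)\le c$, where $\operatorname{in}$ and $\operatorname{out}$ denote total inflow and outflow.

The *drainage radius* $R_G(c)$ is the least $R$ such that no vertex $o$ belongs to a $c$-drain of $\mathbb B(o,R)$.

Informally, each member of a drain adds one independent signal, and the drain has enough capacity to carry all these signals separately out of $S$. None of them can then cancel another.

If $T$ is a $c$-drain of $S$ and $S'\subseteq S$, then $T\cap S'$ is a $c$-drain of $S'$. Thus a $c$-drain of $\mathbb B(o,R)$ containing $o$ shows that $R_G(c)>R$. The function $R_G$ is nondecreasing and takes values between $1$ and the diameter of $G$.

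### 4.2. Analysis of linkings

Fix $S$, a subsystem $o\in S$ and a state $y$ of $o$. We keep the following part of the variable graph:

- the set $\mathbb X$ of *inner vertices*, consisting of the states of $S$ and the links with both ends in $S$;
- the *sinks*, which are the links leaving $S$;
- the *sources*, which are the inputs of $S$ and a new vertex $*$ with the single arc $*\to y$.

An arc with parameter $\theta_k$ has weight $\tau\theta_k$ if it enters a state, and $\theta_k$ if it enters a link. The arc $*\to y$ has weight $1$.

Let $\bar M=[M\ \ m_*]$ have a row for each inner vertex and sink, and a column for each inner vertex and source, with $m_*$ the column of $*$. Its $(a,b)$ entry is the weight of $b\to a$ (zero if there is no such arc), minus $1$ if $a=b$. Represent each signal by the series $\sum_t\zeta[t]\tau^t$. The absorbing trajectories from the unit initial state at $y$ are then exactly the polynomial solutions of

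$$M\zeta+m_*=0.\tag{5}$$

For a column $z$ of $M$, the *$z$-extension* adds a sink $z'$ and an arc $z\to z'$ of weight $1$. This appends the equation $\zeta_z=0$.

A *linking* is a family of vertex-disjoint paths from sources to sinks. It is *maximum* if it has the largest possible number $\nu$ of paths. Its *delay* is the exponent of $\tau$ in the product of its weights. The next lemma is a form of the standard correspondence between minors and linkings (van der Woude, 1991; Murota, 2000).

**Lemma 2** (Minors and linkings)**.** *The following hold for $\bar M$ and for each $z$-extension.*

1. *In any minor, each monomial in $\theta$ has coefficient $0$ or $\pm\tau^k$ for some $k$.*
2. *The rank over $\mathbb R(\theta,\tau)$ is $|\mathbb X|+\nu$. The inner vertices, together with the sources and sinks of any maximum linking, index a nonzero minor of this size.*
3. *If that linking has least delay among maximum linkings, its minor has least order among the nonzero minors of this size.*

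**Proof.** Expand a minor, treating each diagonal $-1$ separately from a possible self-loop. A term chooses an arc or a $-1$ in each row. Its monomial in $\theta$ determines the chosen arcs that carry parameters. The arcs of weight $1$ are forced, since they are the only nonzero entries in column $*$ and row $z'$. Distinct terms therefore have distinct monomials. This proves the first statement and rules out cancellation.

The chosen arcs form disjoint paths and cycles, which avoid the vertices where $-1$ is chosen. A source-to-sink path has one more arc than it has inner vertices. Any other component has at most as many arcs as inner vertices. Hence a term of a minor of size $|\mathbb X|+k$ contains a linking with at least $k$ paths, and its order is at least the delay of that linking.

Conversely, a linking with $k$ paths, completed by $-1$ on the unused inner vertices, gives a term of such a minor with order equal to its delay. The remaining statements follow. □

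The next lemma connects the variable graph to $G$. If the disturbance cannot be displaced from an optimal linking, that linking produces a drain.

**Lemma 3** (Displacing the disturbance)**.** *Suppose that Assumption 2 holds and $o$ belongs to no $\rho c$-drain of $S$. Then:*

1. *Some maximum linking of least delay avoids $*$.*
2. *In every $z$-extension, some maximum linking avoids $*$.*

**Proof.** Call a subsystem *visited* if one of its states lies on the linking. For a visited subsystem $i$, Assumption 2 gives a route within $i$ from an input $a$ to such a state. If $a$ is not on the linking, let $b$ be the first vertex of the route that is, and let $Q$ be the path through $b$. Replacing the part of $Q$ before $b$ by the route gives another linking of the same size. We call this an *exchange*.

A linking contains at most $c$ links with tail $i$. Indeed, these links are distinct outputs of $i$ and are preceded by distinct states of $i$.

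*First statement.* Suppose that every maximum linking of least delay uses $*$, and take one. Then $o$ is visited. We claim that each visited subsystem $i$ has a state among the first $\rho$ states of some path.

If $a$ is on the linking, the first state of its path will do. Otherwise, let $b$ be the $k$th state of $Q$ and the $k'$th state of the route, so that $k'\le\rho$.

- If $Q$ starts at an input, the exchange changes the delay by $k'-k$. Minimality gives $k\le k'$.
- If $Q$ starts at $*$, the change is $k'-(k-1)$. This is strictly positive, because the new linking avoids $*$. Again $k\le k'$.

This proves the claim. From each visited subsystem, send one unit of flow in $G$ along the links in the remainder of its path. Each path is used by at most $\rho$ subsystems, so every outflow is at most $\rho c$. Each visited subsystem has net outflow $1$, and the flow stays among visited subsystems until it leaves $S$. The visited subsystems thus form a $\rho c$-drain containing $o$, a contradiction.

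*Second statement.* Suppose that every maximum linking of a $z$-extension uses $*$. Take one with the fewest link vertices. We claim that every visited subsystem $i$ has an input that starts a path.

This is clear if $a$ is on the linking. Otherwise $Q$ cannot start at $*$, since the exchange would remove $*$. The part of $Q$ before $b$ contains no link, since the exchange would reduce the number of links. Hence $Q$ starts at an input of $i$.

Counting $*$ as part of $o$, each visited subsystem therefore starts at least one path, and $o$ starts at least two. Discard the path ending at $z'$, if there is one. The links of the remaining paths define a flow in $G$ with outflows at most $c$. The net outflow of a subsystem of $S$ is the number of remaining paths that start there.

Let $T$ consist of $o$ and the subsystems of $S$ reachable from $o$ along positive flow. All of them are visited. If the discarded path started in some $i_0\in T\setminus\{o\}$, subtract one unit along a path of positive flow from $o$ to $i_0$. This transfers one unit of net outflow from $o$ to $i_0$. In all cases, every member of $T$ now has net outflow at least $1$.

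Finally, delete the flow sent by vertices outside $T$, which can only increase these net outflows. Then $T$ is a $c$-drain containing $o$, and hence a $\rho c$-drain, a contradiction. □

For the converse we need a condition under which a cluster cannot change its present inputs.

**Lemma 4** (Blocked inputs)**.** *Let $T\subseteq S$, with no link from $S\setminus T$ to $T$. Suppose that the variable graph has vertex-disjoint paths, one from each input of $T$, that stay in $T$ and end at links leaving $S$. Then generically, whenever $N$ exceeds the number of states of $T$, every $\delta\in\mathbb K_S$ has $\delta u_i[0]=0$ for all $i\in T$.*

**Proof.** In the interconnection of $T$ alone, let $W(\tau)$ be the square transfer matrix from the inputs to the final links of these paths. Its power series coefficients are polynomials in $\theta$. Set the parameters on the paths to $1$ and all others to $0$. Then $\det W=\pm\tau^k$, where $k$ is at most the number of states of $T$. Thus $\det W$ generically has order at most $k$.

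A variation in $\mathbb K_S$ vanishes on the links entering $T$ and on those leaving $S$. Hence $W\,\delta u_T\equiv0\pmod{\tau^N}$. Multiplying by the adjugate gives $(\det W)\,\delta u_T\equiv0\pmod{\tau^N}$, which forces $\delta u_T[0]=0$ when $N>k$. □

### 4.3. The drain criterion and the size of clusters

**Theorem 4** (Drain criterion)**.** *Let $S$ be a vertex set of $G$ and let $o\in S$.*

1. *If $o$ belongs to no $\rho c$-drain of $S$, then $S$ generically absorbs $o$ for every pattern on $G$ satisfying Assumption 2.*
2. *If $o$ belongs to a $c$-drain of $S$, there is a pattern on $G$ satisfying Assumption 2 with $\rho=1$ for which, generically, every $\delta\in\mathbb K_S$ has $\delta u_o[0]=0$ whenever $N>c|S|$. In particular, $S$ does not absorb $o$.*

*For $\rho=1$, generic absorption for all patterns is therefore equivalent to the absence of a $c$-drain of $S$ containing $o$.*

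**Proof.** *First statement.* Fix a state $y$ of $o$ and let $\mathbb F=\mathbb R(\theta)$. Consider the ideal

$$\mathcal I=\{\pi\in\mathbb F[\tau]:\ M\zeta+\pi m_*=0\text{ for some vector }\zeta\text{ over }\mathbb F[\tau]\}.$$

We show that $1\in\mathcal I$, by a divisibility argument of the kind used for generic Smith forms (Murota, 2000).

By Lemma 2 and the first part of Lemma 3, $\bar M$ has a nonzero minor $\pi$ of maximal size and least order $k$ that avoids column $*$. Its columns span the column space of $\bar M$. Cramer's rule gives a solution of $M\zeta+\pi m_*=0$ whose nonzero entries are, up to sign, minors of the same size. All are divisible by $\tau^k$. Hence $\mathcal I$ contains $\pi/\tau^k$, whose constant term is nonzero.

Next, fix a column $z$ of $M$. By Lemma 2 and the second part of Lemma 3, Eq. (5) has a solution over $\mathbb F(\tau)$ with $\zeta_z=0$. Let $\pi_z$ be a nonzero minor of maximal size of $M$ with column $z$ deleted. Cramer's rule gives $\pi_z\in\mathcal I$.

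Let $\pi_0$ generate $\mathcal I$, scaled to be primitive in $\mathbb R[\theta][\tau]$. By Gauss's lemma, $\pi_0$ divides every $\pi_z$ in $\mathbb R[\theta,\tau]$. Each parameter occurs in at most one column of $M$. It is therefore absent from some $\pi_z$, and hence from $\pi_0$. Thus $\pi_0\in\mathbb R[\tau]$.

It follows that $\pi_0$ divides the coefficient of each $\theta$-monomial of $\pi_z$. By Lemma 2, it divides a power of $\tau$. It also divides $\pi/\tau^k$, so it is constant.

Consequently (5) has a solution over $\mathbb F[\tau]$. Evaluating it at any $\theta$ where its denominators do not vanish gives an absorbing trajectory. Repeating this for the finitely many states $y$ of $o$ and using linearity proves the statement.

*Second statement.* Let $T\ni o$ be a $c$-drain of $S$. Decompose its flow into cycles and simple paths that end outside $S$. At least one path starts at each $i\in T$; keep one for each $i$.

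Give each subsystem of $T$ one state for each retained path that contains it. This is at least one state and at most $c$. Give every other subsystem one state. Create one link for each step of each retained path, give every subsystem one input, and let all entries of $A_i,B_i,E_i,C_i$ be free.

Assumption 2 holds with $\rho=1$, and Lemma 4 applies. If $S$ absorbed $o$, the variation $h_{a,0}$ for the input $a$ of $o$ would contradict that lemma. □

Combining this criterion with Section 3 gives the main result.

**Theorem 5** (Size of the clusters)**.** *Let $G$ be a network graph and let $c,\rho$ be positive integers. All costs below satisfy Assumption 1.*

1. *Suppose that every ball of radius $R_G(\rho c)$ lies in some cluster of the schedule. For every pattern satisfying Assumption 2 and generic parameters, Algorithm 1 in cyclic order converges to the centralized optimum. This holds simultaneously for all horizons, costs, exact penalties and initial plans of finite cost.*
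2. *If every ball of radius $R_G(\rho c)+1$ lies in some cluster and the cost is finite with Lipschitz gradient, then the same plants have the linear rate of Theorem 3 in random order.*
3. *There is a pattern satisfying Assumption 2 with $\rho=1$ for which the following holds generically. For every schedule whose clusters have diameter less than $R_G(c)$, every $N>cn$, every cost and every strictly exact penalty, Algorithm 1 fails to converge to $\xi^*$ from almost every consistent plan sufficiently near $\xi^*$.*

*Hence the least cluster diameter that generically ensures convergence for all patterns satisfying Assumption 2 lies between $R_G(c)$ and $2R_G(\rho c)$.*

**Proof.** Put $R=R_G(\rho c)$. By Theorem 4, generically each $S_j=\mathbb B(j,R)$ absorbs $j$, and so does any larger set. This property involves neither the horizon nor the cost, so Theorem 2 gives the first statement. The ball $\mathbb B(i,R+1)$ contains $S_i$ and the sets $S_j$ of the neighbors of $i$, so Theorem 3 gives the second.

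By the definition of $R_G(c)$, some $o$ belongs to a $c$-drain of $S=\mathbb B(o,R_G(c)-1)$. Take the pattern from the second part of Theorem 4. Every cluster containing $o$ lies in $S$, and the other clusters cannot change $u_o$. Thus $\delta u_o[0]=0$ throughout the sum of the spaces $\mathbb K_{S'}$ over all clusters $S'$. This sum is a proper subspace of $\mathbb K$, and Theorem 1 gives the third statement.

Finally, the balls of radius $R$ have diameter at most $2R$. They can be arranged into families of disjoint balls, each completed to a decomposition by singletons. □

### 4.4. Remarks on the results

**Remark 1** (Early termination)**.** No iteration increases (3), whichever decomposition is used. Algorithm 1 with a consistent start therefore retains the property that defines a Lyapunov envelope algorithm (Tang and Daoutidis, 2021, Definition 1). Any stability guarantee based only on that property carries over, and the clusters still exchange only link trajectories.

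**Remark 2** (Weak coupling)**.** The lower bound holds on a dense set of parameters, so it includes plants whose matrices are all arbitrarily small. For these plants,

$$\|A_ix_i+E_iw_i\|^2-\|x_i\|^2\le\|w_i\|^2-3\|C_ix_i\|^2 ,$$

and the dissipativity and coupling conditions of Tang and Daoutidis (2021, Eqs. (25) and (30)) both hold. Those conditions thus do not reduce the required cluster size.

**Remark 3** (Limits of the analysis)**.** Genericity treats the free entries as independent, which conservation laws or identical units may prevent. Theorems 1–3 do not need genericity, and absorption with a given response length can be checked by solving linear equations. Theorem 4 shows that $K$ is finite but does not bound it. The rate in Theorem 3 is therefore uniform over a family of plants only when $K$, $\omega$, $L$ and $\beta/\mu$ are bounded. We have not closed the factor of two in the diameter, or the gap between $c$ and $\rho c$ when $\rho>1$.

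## 5. Case study: standard network graphs

### 5.1. Networks of slow growth

**Lemma 5** (Drains grow exponentially)**.** *If $o$ belongs to a $c$-drain of $\mathbb B(o,R)$, then $|\mathbb B(o,R)|\ge e^{R/c}$. In particular, $R_G(c)\le1+c\ln n$.*

**Proof.** Let $T$ be the drain and put $t_k=|T\cap\mathbb B(o,k)|$. For $1\le k\le R$, at least $t_k$ units of flow leave $T\cap\mathbb B(o,k)$. They can leave only from vertices at distance exactly $k$ from $o$. Hence $t_k\le c(t_k-t_{k-1})$, and so $t_{k-1}\le(1-1/c)t_k\le e^{-1/c}t_k$. Since $t_0=1$, the result follows. □

**Corollary 1** (Generic localizability)**.** *Suppose that Assumption 2 holds and $|\mathbb B(o,R)|<e^{R/(\rho c)}$ for all $o$. Then generically every state disturbance in a single subsystem can be removed in finite time without leaving the ball of radius $R$ around it.*

**Proof.** Combine Lemma 5 and Theorem 4. □

If a family of graphs has a common subexponential bound on ball sizes, then for fixed $c$ and $\rho$ one radius serves the whole family. The localization is exact, even when each subsystem has only one input.

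### 5.2. Chains, grids and trees

**Proposition 1** (Values of the drainage radius)**.**

1. *On a chain with $n>c$ vertices, $R_G(c)=c$.*
2. *On sufficiently large boxes of $\mathbb Z^q$, with $q\ge2$ fixed, $R_G(c)=\Theta(c\log c)$ as $c\to\infty$.*
3. *On a complete binary tree, $R_G(c)=\Theta(\log n)$ for each fixed $c\ge2$.*

**Proof.** *Chains.* The first $c$ vertices form a $c$-drain with outflows $1,2,\dots,c$, so $R_G(c)\ge c$. Suppose that $o$ belongs to a $c$-drain of $\mathbb B(o,c)$. The net flow away from $o$ is at least $1$ in one direction. Each successive vertex of the ball in that direction belongs to the drain and adds at least one unit. Either the chain ends, leaving this flow no exit, or the vertex at distance $c$ has outflow at least $c+1$. Both are impossible.

*Grids.* By Lemma 5, $R=R_G(c)-1$ satisfies $e^{R/c}\le(2R+1)^q$. This gives the upper bound.

For the lower bound, let $m=2^k$ with $k\ge1$. We build a tree in a coordinate plane, rooted at the origin $o$. Start with row $0$, running to the right. At column $jm$, for $j=1,\dots,k$, let every existing row branch into an upward segment of length $m/2^j$, at whose top a new row starts. Continue all rows to column $(k+1)m$. The branches are disjoint, and the distance from $o$ increases along each of them.

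Let every non-leaf vertex forward its inflow plus one unit, splitting as evenly as possible at branch points. Successive branch points are at most $3m/2$ steps apart. By induction, each outflow is at most $4m$, since a split leaves at most $2m$ in each branch. The leaves lie outside $\mathbb B(o,km)$, so the part of the tree in this ball is a $4m$-drain. Hence $R_G(4m)>m\log_2m$, and monotonicity in $c$ gives the lower bound.

*Trees.* In a tree of height $h$, let each non-leaf vertex send one unit to each child. This gives a $2$-drain of the ball of radius $h-1$ about the root, so $R_G(c)\ge h$. Lemma 5 gives the upper bound. □

On chains and grids, few decompositions are needed. Partition $\mathbb Z^q$ into cubes of side $2R(q+1)$, and take the shifts of this partition by $2Rl(1,\dots,1)$ for $l=0,\dots,q$. In each coordinate, a ball of radius $R$ is cut by at most one of these partitions. One of the $q+1$ partitions therefore leaves the ball uncut.

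For example, consider a train of units satisfying Assumption 2 with $\rho=1$. Alternating between two partitions into blocks of $4c$ consecutive units generically gives convergence to the centralized optimum under any exact penalty. This holds for every length of the train and every horizon. When $n>c$, no schedule of blocks of at most $c$ consecutive units does so for all such trains.

### 5.3. Expanders

On highly connected networks, one cluster may have to contain most of the plant.

**Proposition 2** (Failure of clusters up to half the plant)**.** *Let $G$ have maximum degree $\sigma$. Suppose that, for some positive integer $k$, every set $S$ with $|S|\le n/2$ has at least $|S|/k$ boundary edges. Then there is a pattern with $c=k\sigma$ and $\rho=1$ for which the failure in the third part of Theorem 5 holds for every schedule whose clusters have at most $n/2$ subsystems.*

**Proof.** Place $k$ links in each direction on every edge. Give each subsystem $k\sigma$ states and one input, and let all entries be free.

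Let $|S|\le n/2$. Every $A\subseteq S$ has boundary capacity at least $|A|$. By the max-flow min-cut theorem, one unit can be routed integrally from each vertex of $S$ to the outside, with at most $k$ units on each directed edge. At most $k\sigma$ of the resulting simple paths contain any one subsystem of $S$, so they can be assigned distinct states and links.

Lemma 4 with $T=S$ shows that generically no variation in $\mathbb K_S$ changes $u[0]$ when $N>cn$. There are finitely many sets $S$, so this holds for all of them at once. Theorem 1 completes the proof. □

## 6. Conclusions

For linear plants with smooth, strongly convex costs, a strictly exact penalty prevents a fixed decomposition from adjusting its interconnections from consistent plans near the optimum. Alternating among decompositions restores convergence without changing the envelope or exchanging multipliers.

For generic plants satisfying Assumption 2, the worst-case cluster diameter lies between $R_G(c)$ and $2R_G(\rho c)$. These bounds depend on the number of signals a subsystem can carry, the lag of its actuators and the branching of the network. They are independent of the plant size on chains and grids, while on expanders more than half the plant may need to be optimized jointly. Hard constraints that are active, nonlinear dynamics and bounds on the size of the absorbing responses remain to be treated.
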